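# How Many Latent Groups Can the Pairwise Adaptive Fused Lasso Identify? The Critical Weight Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pairwise adaptive group fused Lasso of Mehrabani (2023) weights each difference of slopes by a preliminary distance raised to the power $-\kappa$. Its theory admits every $\kappa>0$, and practice sets $\kappa=2$. This paper asks which exponent is needed when the number of groups $K$ is large. For a fixed number $p$ of regressors, well-conditioned regressor moments and sub-Gaussian preliminary estimates, we determine up to constants the worst-case separation at which the estimator classifies every unit correctly. The lower bound covers all values of the tuning parameter at once. For groups of comparable size, this separation has the information-theoretic order if and only if $\kappa>p$ when regressor moments may differ across units by a fixed amount, and if and only if $\kappa>p-1$ when they are common. The loss is a power of $\log K$ at these exponents and a power of $K$ below them. We also study a Gaussian panel with two randomly assigned unit scales and equal groups of at least $K^3$ members. There, for $\kappa<p$, the largest number of identifiable groups with slopes in the unit ball is of order $(T/\log N)^{\kappa/2}$, whereas any $\kappa>p$ reaches order $(T/\log N)^{p/2}$.

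**Key Words:** *adaptive weights, classification, convex clustering, diverging number of groups, panel data, phase transition.*

**JEL Classification:** C33, C38, C51.

## 1 Introduction

Latent group structures offer a compromise between pooling a panel and estimating each unit separately (Bonhomme and Manresa (2015), Su et al. (2016)). The pairwise adaptive group fused Lasso (PAGFL) of Mehrabani (2023) estimates such a structure by one convex program. It does not take the number of groups as an input, and it allows that number to diverge.

The PAGFL penalizes $\|\beta_i-\beta_j\|$ with weight $\|b_i-b_j\|^{-\kappa}$, where $b_i$ is a preliminary estimate. The exponent comes from the adaptive Lasso of Zou (2006) and is set to 2 by convention, also in the extension of Haimerl et al. (2025). With many groups the choice matters. A unit is attracted by every other group, and in $\mathbb R^p$ the number of groups within distance $d$ can grow like $d^p$ while each attraction decays like $d^{-\kappa}$. We therefore ask how many groups the PAGFL can identify, and how the answer depends on $\kappa$ and $p$.

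Our first result is the order of the panel length required in the worst case. Suppose that $p$ is fixed, the preliminary estimates are sub-Gaussian with scale $\sigma/\sqrt T$, and the regressor moment matrices are well conditioned and differ by at most $\delta$. Let there be at most $K$ groups, with slopes at least $J$ apart and sizes between $n\ge2$ and $Rn$. Then the threshold for correct classification is

$$
\frac{TJ^2}{\sigma^2}\asymp\log(Kn)\,\max\Big\{(R\,\Phi_{\kappa+1})^{\frac2{\kappa+1}},\ (\delta R\,\Phi_\kappa)^{\frac2\kappa}\Big\},\qquad \Phi_s=\sum_{m=1}^Km^{-s/p}. \tag{1.1}
$$

Every procedure pays the factor $\log(Kn)$. The maximum is the additional cost of the penalty. For bounded $R$ and fixed $\delta>0$, it stays bounded exactly when $\kappa>p$. For $\delta=0$ the critical exponent drops to $p-1$.

Our second result shows that the loss is not confined to unfavorable slopes. It concerns a Gaussian panel with large equal groups whose units come in two random scales. For $\kappa<p$, no placement of the slopes in the unit ball lets the PAGFL identify more than order $(T/\log N)^{\kappa/2}$ groups, and a grid attains this order.

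In comparison with earlier work, the conditions of Mehrabani (2023) are stated as sufficient ones, and for $K$ equal groups they require $TJ^2\gg K^{2/\kappa}$. Formula (1.1) removes a factor $K^{2/p}$ from this power when $\kappa<p$ and removes the power altogether when $\kappa>p$. It also shows that a logarithm must be added.

With identity moment matrices, the PAGFL is a weighted convex clustering (Hocking et al. (2011)) of the preliminary estimates. The closest result is Theorem 5 of Sun et al. (2021), which extends Panahi et al. (2017) to general weights. On a grid of equal groups, their condition requires $\Phi_\kappa$ where the first term of (1.1) has $\Phi_{\kappa+1}$. The two differ by as much as $K^{1/p}$. We use their construction of subgradients within groups, but need a different argument to keep the groups apart. Jiang et al. (2020) treat Gaussian mixtures with unit weights, and Dunlap and Mourrat (2024) show that unit weights cannot separate nearby balls. Xu et al. (2018) and Chi and Steinerberger (2019) prove recovery for other weights that decay fast enough, and Dunlap and Mourrat (2022) study localized weights. To our knowledge, neither the critical exponents nor matching bounds in $K$ have been obtained before for adaptive weights.

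Section 2 describes the model and the estimator. Section 3 gives the threshold, Section 4 gives the number of identifiable groups, and Section 5 concludes. The proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_{sp}$ the spectral norm. We write $e(x)=x/\|x\|$ and $\iota=(1,0,\dots,0)'$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$, $\kappa$ and the constant $\bar c$ of Assumption 2. They may change from line to line, and $\asymp$ means equality up to such constants.

## 2 Model and Penalized Estimation

### 2.1 The Model

We observe

$$
y_{it}=\beta_i^{0\prime}x_{it}+\mu_i+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{2.1}
$$

with $x_{it}\in\mathbb R^p$ and fixed effects $\mu_i$. An unknown partition $G_1,\dots,G_{K_0}$ has $\beta_i^0=\alpha_k$ for $i\in G_k$. Write $N_k=|G_k|$ and $d_{kl}=\|\alpha_k-\alpha_l\|$.

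Let $\tilde x_{it}$ be the demeaned regressors and $Q_i=T^{-1}\sum_t\tilde x_{it}\tilde x_{it}'$. Let $b_i$ be the within least squares estimator for unit $i$, and let $\xi_i=b_i-\beta_i^0$.

### 2.2 The PAGFL Estimator

Up to an additive constant and a factor of 2, the penalized least squares criterion of Mehrabani (2023) with tuning parameter $\lambda=2N\gamma$ is

$$
\frac12\sum_{i=1}^N(\beta_i-b_i)'Q_i(\beta_i-b_i)+\gamma\sum_{i<j}w_{ij}\|\beta_i-\beta_j\|,\qquad w_{ij}=\|b_i-b_j\|^{-\kappa}. \tag{2.2}
$$

The penalized GMM criterion has the same form, with $b_i$ and $2Q_i$ the minimizer and Hessian of unit $i$'s GMM criterion. Our sufficient conditions cover both.

We say that the PAGFL *identifies the groups at* $\gamma$ if the minimizer of (2.2) has $\hat\beta_i=\hat\beta_j$ exactly when $i$ and $j$ share a group. On this event the post-Lasso estimator equals the oracle estimator.

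### 2.3 First-Order Conditions

For distinct vectors $a_1,\dots,a_{K_0}$, put $e_{kl}=e(a_k-a_l)$. For $i\in G_k$ define

$$
f_i=\sum_{l\ne k}\sum_{j\in G_l}w_{ij}e_{kl},\qquad q_i=Q_i(a_k-b_i)+\gamma f_i,\qquad W_i=\sum_{j\in G_k,\,j\ne i}w_{ij}.
$$

Thus $-f_i$ is the pull of the other groups on unit $i$, and $W_i$ measures how firmly its own group can hold it. The vector with $\beta_i=a_k$ on $G_k$ minimizes (2.2) if and only if there are $s_{ij}=-s_{ji}$ of norm at most one such that

$$
q_i+\gamma\sum_{j\in G_k,\,j\neq i}w_{ij}s_{ij}=0\qquad\text{for all }k\text{ and }i\in G_k. \tag{2.3}
$$

Let $\bar Q_k$ and $\bar f_k$ be averages over $G_k$, and let $\bar b_k=(N_k\bar Q_k)^{-1}\sum_{i\in G_k}Q_ib_i$. Condition (2.3) implies

$$
a_k=\bar b_k-\gamma\bar Q_k^{-1}\bar f_k\qquad\text{and}\qquad\|q_i\|\le\gamma W_i. \tag{2.4}
$$

The first relation is equivalent to $\sum_{i\in G_k}q_i=0$.

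## 3 The Classification Threshold

### 3.1 Assumptions

**Assumption 1** *(i) $2\le K_0\le K$, and $d_{kl}\ge J>0$ for $k\ne l$.*

*(ii) $n\le N_k\le\bar n$ for all $k$, where $2\le n\le\bar n$ are integers. We write $R=\bar n/n$.*

**Assumption 2** *The eigenvalues of each $Q_i$ lie in $[1,\bar c]$, and $\|Q_i-Q_j\|_{sp}\le\delta$ for all $i,j$, where $0\le\delta\le\bar c-1$.*

**Assumption 3** *The $b_i$ are almost surely distinct, and $P(\|\xi_i\|>r)\le2p\exp\{-Tr^2/(2p\sigma^2)\}$ for all $i$ and $r>0$.*

The lower bound 1 in Assumption 2 is a normalization. Assumption 3 does not restrict dependence across units. With random regressors, the sufficient conditions remain valid after adding the probability that Assumption 2 fails to the error probability.

Our lower bounds use a simple special case. A *Gaussian scale panel* has $T>p$ and

$$
x_{it}=\theta_i^{1/2}x_t,\qquad u_{it}=\theta_i^{1/2}\varepsilon_{it},\qquad\theta_i\in\{1,1+\delta\}.
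$$

Here the $x_t$ are nonrandom with $\sum_tx_t=0$ and $T^{-1}\sum_tx_tx_t'=I_p$, and the $\varepsilon_{it}$ are i.i.d. $N(0,\sigma^2)$. Then $Q_i=\theta_iI_p$, and the $\xi_i$ are i.i.d. $N(0,\tau^2I_p)$ with $\tau=\sigma/\sqrt T$. Assumptions 2 and 3 hold.

Define

$$
\rho=\sigma\sqrt{\frac{\log(Kn)}T},\qquad\Psi=\max\Big\{(R\Phi_{\kappa+1})^{1/(\kappa+1)},\ (\delta R\Phi_\kappa)^{1/\kappa}\Big\}.
$$

The sum $\Phi_s$ in (1.1) is of order $K^{1-s/p}$ for $s<p$, of order $\log K$ for $s=p$, and bounded for $s>p$.

### 3.2 Sufficient Conditions

We begin with a deterministic result. Let $S_s=\max_k\sum_{l\ne k}N_ld_{kl}^{-s}$ and $A=(48\bar c^2)^{\kappa+1}$.

**Proposition 3.1** *Suppose that Assumptions 1(i) and 2 hold, that the $b_i$ are distinct, and that $\|\xi_i\|\le r_k$ for $i\in G_k$, where $r_k>0$. The PAGFL identifies the groups at $\gamma$ if, for every $k$,*

$$
\text{(i) }Ar_k^{\kappa+1}\le\gamma N_k,\qquad\text{(ii) }A\gamma\big(S_{\kappa+1}+\delta S_\kappa/J\big)\le1,\qquad\text{(iii) }A\delta S_\kappa r_k^\kappa\le N_k.
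$$

The total pull $S_\kappa$ appears only multiplied by $\delta$. With common moments, neighboring groups are displaced together, possibly by much more than the distance between them. Only the variation of the pull, measured by $S_{\kappa+1}$, can then do harm. With unequal moments, members of one group respond differently to the same pull, and the group can be torn apart.

**Theorem 3.2** *There are constants $C_1,C_2$ such that, under Assumptions 1–3, if $J\ge C_1\Psi\rho$, then the PAGFL identifies the groups at $\gamma=C_2\rho^{\kappa+1}/n$ with probability at least $1-2p/(Kn)$.*

### 3.3 Necessary Conditions

The next theorem shows that Theorem 3.2 is sharp in $K$, $n$, $R$ and $\delta$ simultaneously.

**Theorem 3.3** *There are $c_1>0$ and a sequence $\epsilon_K\to0$, depending only on $(p,\kappa,\bar c)$, with the following property. For all $K,n,\bar n,\delta,\sigma$ and $T>p$, and every $J\le c_1\Psi\rho$, some Gaussian scale panel satisfies Assumptions 1–3 and*

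$$
P(\text{the PAGFL identifies the groups at some }\gamma\ge0)\le\epsilon_K.
$$

The true partition is thus absent from the whole solution path, so no information criterion can select it.

As a benchmark, every procedure needs $J\ge c\rho$ as $K\to\infty$. This is a standard Fano argument; see Chen and Yang (2021) for sharp constants in Gaussian mixtures. Take $\theta_i\equiv1$ and $\lfloor K/2\rfloor$ pairs of groups of size $n$, with the two slopes in each pair at distance $J$. Exchanging the $j$th members of one pair, for $j<n$, gives $\lfloor K/2\rfloor(n-1)$ different partitions. Each has Kullback–Leibler divergence $TJ^2/\sigma^2$ from the original model. The average success probability of any procedure is therefore at most $(TJ^2/\sigma^2+\log2)/\log(\lfloor K/2\rfloor(n-1))$.

The orders of $\Phi_\kappa$ and $\Phi_{\kappa+1}$ now give the following corollary.

**Corollary 3.4** *Fix $p$, $\kappa$, $\bar c$ and $\delta$, keep $R$ bounded, and let $K\to\infty$. The worst-case separation required by the PAGFL under Assumptions 1–3 has the optimal order $\rho$*

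*(i) if and only if $\kappa>p$, when $\delta>0$;*

*(ii) if and only if $\kappa>p-1$, when $\delta=0$.*

Table 1 evaluates the loss for the conventional exponent.

**Table 1: Order of the factor $\Psi^2$ in the required $T$, for $\kappa=2$ and bounded $R$**

| | $p=1$ | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|---|
| $\delta=0$ | $1$ | $1$ | $(\log K)^{2/3}$ | $K^{2/3-2/p}$ |
| fixed $\delta>0$ | $1$ | $\log K$ | $K^{1/3}$ | $K^{1-2/p}$ |

**Remark 3.1** Take $R=1$, $\delta=0$, $\sigma=1$ and $J=c_1\Psi\rho$, and let $K,T\to\infty$ with $\log n\gg K^{2/\kappa}$. The panels of Theorem 3.3 then satisfy Assumptions A.1–A.2 of Mehrabani (2023) with $\lambda=T^{-1/2}\min_{k\ne l}d_{kl}^\kappa$, yet classification fails. Corollary 3.3 of that paper therefore needs an additional restriction on the growth of $N$.

### 3.4 Choosing the Exponent

For groups of comparable size, Corollary 3.4 suggests $\kappa=p+1$. No fixed exponent removes the cost of unbounded imbalance, because $\Psi\ge R^{1/(\kappa+1)}$. A slowly growing exponent does.

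**Corollary 3.5** *Suppose that Assumptions 1(i), 2 and 3 hold, $N\ge3$ and $\kappa\ge\log N$. Let $r=2\sigma\sqrt{p\log N/T}$. If $J\ge3\bar c(48\bar c^2)^4r$, then the PAGFL identifies the groups at $\gamma=Ar^{\kappa+1}$ with probability at least $1-2p/N$.*

Here the group sizes are arbitrary and singletons are allowed. Xu et al. (2018) obtain a similar conclusion for an $\ell_1$ penalty with steep Gaussian weights.

## 4 The Number of Identifiable Groups

Theorem 3.3 chooses the slopes unfavorably. We now let them be chosen as favorably as possible within a bounded set.

**Theorem 4.1** *Fix $\delta>0$. Consider a Gaussian scale panel with $K\ge2$ groups of equal size $n\ge K^3$, in which the $\theta_i$ are i.i.d. uniform on $\{1,1+\delta\}$ and independent of the $\varepsilon_{it}$. Thus $\rho^2=\sigma^2\log N/T$. The following statements hold with constants depending only on $(p,\kappa,\delta)$.*

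*(i) Let $\kappa<p$ and $K\ge C\rho^{-\kappa}$. For every placement of the slopes in the unit ball, the probability that the PAGFL identifies the groups at some $\gamma$ is at most $CK^{-1/5}$.*

*(ii) Let $\kappa\ne p$ and $K\le c\rho^{-\min(\kappa,p)}$. If the slopes lie on a grid in the unit ball with spacing of order $K^{-1/p}$, then the PAGFL tuned as in Theorem 3.2 identifies the groups with probability at least $1-2p/N$.*

For fixed $\sigma$ and any $p\ge3$, the conventional $\kappa=2$ can thus identify only order $T/\log N$ groups in this panel. The choice $\kappa=p+1$ identifies order $(T/\log N)^{p/2}$.

## 5 Conclusion

When the groups are numerous, the weight exponent determines how long the panel must be. For groups of comparable size, the PAGFL needs only the optimal order of separation if $\kappa$ exceeds the number of regressors. With unequal regressor moments, no smaller exponent has this property.

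The results concern exact classification by the exact minimizer, with $p$ fixed. The constants are not optimized, so they do not say how large $K$ must be before the loss is visible in practice. The lower bounds do not cover later steps such as merging nearby estimates or reassigning the members of very small groups.

## Appendix A: Proofs of the Sufficient Conditions

We use three elementary facts. For nonzero $x$ and $y$,

$$
\big|\|x\|^{-\kappa}-\|y\|^{-\kappa}\big|\le\kappa\|x-y\|\max\{\|x\|^{-\kappa-1},\|y\|^{-\kappa-1}\}, \tag{A.1}
$$

$$
\|e(x)-e(y)\|\le2\|x-y\|/\|x\|,\qquad(e(x)-e(y))'(x-y)\ge0. \tag{A.2}
$$

By comparing volumes of disjoint balls of radius $J/2$, the $m$th nearest slope to $\alpha_k$ is at distance at least $Jm^{1/p}/3$. Under Assumption 1, therefore,

$$
S_s\le\bar n(3/J)^s\Phi_s. \tag{A.3}
$$

**Proof of Proposition 3.1.** Since $S_{\kappa+1}\ge N_kd_{kl}^{-\kappa-1}$, conditions (i) and (ii) give $r_k\le A^{-2/(\kappa+1)}d_{kl}\le d_{kl}/(12\bar c)$ for $l\ne k$. Hence $d_{kl}/2\le\|b_i-b_j\|\le3d_{kl}/2$ for $i\in G_k$ and $j\in G_l$. Also $\|\bar b_k-\alpha_k\|\le\bar cr_k$. Consider the nonempty closed convex set

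$$
\mathcal U=\{a:\ \|(a_k-a_l)-(\alpha_k-\alpha_l)\|\le d_{kl}/2\ \text{ for all }k\ne l\}.
$$

*Step 1: variation of the pull.* Let $a\in\mathcal U$, $i\in G_k$ and $i'\in G_{k'}$ with $k\ne k'$. For $j\in G_l$ with $l\notin\{k,k'\}$, (A.1) and (A.2) give

$$
\begin{aligned}
\|w_{ij}e_{kl}-w_{i'j}e_{k'l}\|&\le|w_{ij}-w_{i'j}|+w_{ij}\|e_{kl}-e_{k'l}\|\\
&\le2^\kappa d_{kk'}\big\{3\kappa(d_{kl}^{-\kappa-1}+d_{k'l}^{-\kappa-1})+6d_{kl}^{-\kappa-1}\big\}.
\end{aligned}
$$

The contribution of $G_{k'}$ to $f_i$ and that of $G_k$ to $f_{i'}$ each have norm at most $2^\kappa S_{\kappa+1}d_{kk'}$. Summing, and using $(6\kappa+8)2^\kappa\le8^{\kappa+1}$,

$$
\|f_i-f_{i'}\|\le8^{\kappa+1}S_{\kappa+1}d_{kk'}. \tag{A.4}
$$

For $i,i'$ in the same group $G_k$ only the weights differ, so

$$
\|f_i-f_{i'}\|\le8^{\kappa+1}S_{\kappa+1}r_k.\qquad\text{Also}\quad\|f_i\|\le2^\kappa S_\kappa. \tag{A.5}
$$

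*Step 2: the groups stay apart.* Define a map $\mathcal T$ on $\mathcal U$ by $\mathcal T_k(a)=\bar b_k-\gamma\bar Q_k^{-1}\bar f_k$. It is continuous and has bounded range. Since $\|\bar Q_k^{-1}-\bar Q_l^{-1}\|_{sp}\le\delta$, (A.4), (A.5) and (ii) give

$$
\|\mathcal T_k(a)-\mathcal T_l(a)-(\alpha_k-\alpha_l)\|\le\bar c(r_k+r_l)+\gamma8^{\kappa+1}S_{\kappa+1}d_{kl}+\gamma\delta2^\kappa S_\kappa\le d_{kl}/3.
$$

So $\mathcal T$ maps the intersection of $\mathcal U$ with a large closed ball into itself. By Brouwer's theorem it has a fixed point $a\in\mathcal U$. The components of $a$ are distinct, and $\sum_{i\in G_k}q_i=0$ for every $k$.

*Step 3: each group holds together.* At the fixed point, $q_i=Q_i(\bar b_k-b_i)-\gamma Q_i\bar Q_k^{-1}\bar f_k+\gamma f_i$. For $i,j\in G_k$, (A.5) and (ii) give

$$
\|q_i-q_j\|\le5\bar c^2r_k+\gamma\delta2^\kappa S_\kappa.
$$

By (i) and (iii), this is at most $\gamma N_k(2r_k)^{-\kappa}\le\gamma N_kw_{ij}$. Following Panahi et al. (2017) and Sun et al. (2021), set $s_{ij}=-(q_i-q_j)/(\gamma N_kw_{ij})$. Then (2.3) holds. The criterion is strictly convex, so this is its only minimizer. ∎

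**Proof of Theorem 3.2.** Let $C_0=2\sqrt{p(\kappa+1)}$ and

$$
r_k=C_0\rho\,(N_k/n)^{1/(\kappa+1)}. \tag{A.6}
$$

We have $\log(Kn)\ge1$, and $1+\log x\le(\kappa+1)x^{2/(\kappa+1)}$ for $x\ge1$. Hence $Tr_k^2/(2p\sigma^2)\ge2\log(KN_k)$. By Assumption 3, all the bounds $\|\xi_i\|\le r_k$ hold except with probability $\sum_k2pN_k(KN_k)^{-2}\le2p/(Kn)$.

Take $\gamma=A(C_0\rho)^{\kappa+1}/n$, so that (i) holds. Put $z=3C_0\rho\Psi/J$. By (A.3) and $\Psi\ge1$, the left side of (ii) is at most $2A^2z^{\kappa+1}$, and the left side of (iii) is at most $Az^\kappa N_k$. Both conditions hold if $C_1$ is large. ∎

**Proof of Corollary 3.5.** Take $r_k=r$. The bounds on the $\xi_i$ fail with probability at most $2p/N$, and (i) holds. Since $S_s\le NJ^{-s}$ and $1+\delta\le\bar c$, conditions (ii) and (iii) hold if $(J/r)^\kappa\ge A^2\bar cN$. For $\kappa\ge\log N\ge1$, we have $(A^2\bar cN)^{1/\kappa}\le3\bar c(48\bar c^2)^4$. ∎

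## Appendix B: Proof of Theorem 3.3

We may assume that $K$ is large. "With high probability" means with probability tending to one as $K\to\infty$, uniformly in $n,\bar n,\delta,\sigma$ and $T$. None of these events depends on $\gamma$. Identification requires $\gamma>0$, because $n\ge2$ and the $b_i$ are distinct.

### B.1 Two Lemmas

The first lemma bounds $\gamma$ from above. Its condition parallels the fusion condition of Sun et al. (2021).

**Lemma B.1** *Let $H$ be a set of units with $Q_i=I_p$ whose estimates $b_i$ have diameter at most $\Delta$. Suppose that $\kappa\sum_{j\notin H}\|b_i-b_j\|^{-\kappa-1}\le|H|\Delta^{-\kappa-1}/4$ for all $i\in H$. If $\gamma|H|>2\Delta^{\kappa+1}$, then the $\hat\beta_i$, $i\in H$, coincide.*

*Proof.* Let $\varphi_i(x)=\frac12\|x-b_i\|^2+\gamma\sum_{j\notin H}w_{ij}\|x-\hat\beta_j\|$. By (A.1), for $i,i'\in H$ the Lipschitz constant of $\varphi_i-\varphi_{i'}$ is at most

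$$
\Delta+\gamma|H|\Delta^{-\kappa}/2<\gamma|H|w_{ii'}.
$$

Replace all fitted values in $H$ by one of them, chosen uniformly at random. The expected change in (2.2) is

$$
\sum_{i<i'\in H}\Big\{\frac{(\varphi_i-\varphi_{i'})(\hat\beta_{i'})-(\varphi_i-\varphi_{i'})(\hat\beta_i)}{|H|}-\gamma w_{ii'}\|\hat\beta_i-\hat\beta_{i'}\|\Big\}.
$$

This is negative unless the fitted values already coincide. ∎

The second lemma finds a unit that its group holds only weakly. Put $\bar\xi_k=\bar b_k-\alpha_k$, the $\theta$-weighted mean error in $G_k$.

**Lemma B.2** *Fix $\eta>0$. Consider $m$ groups of size $n$, with $K^\eta\le m\le K$, in each of which at least half of the units have $\theta_i=1$. With high probability one of them, say $G_k$, contains a unit $i$ with*

$$
\theta_i=1,\qquad\iota'(\xi_i-\bar\xi_k)\ge c\rho,\qquad W_i\le Cn\rho^{-\kappa}.
$$

*The constants may also depend on $\eta$. We call such a unit an outlier.*

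*Proof.* Put $\zeta_j=\iota'\xi_j/\tau$, $n_*=mn$, $\nu=\min\{1,1/(16\kappa)\}$ and $z^2=(2-\nu/2)\log n_*$. Then $\tau z\asymp\rho$. Let $i$ maximize $\zeta_j$ among the units of these groups with $\theta_j=1$. Since $n_*P(\zeta_j>z)\to\infty$, we have $\zeta_i>z$ with high probability.

The expected number of pairs $j\ne j'$ with $\zeta_j>z$ and $|\zeta_j-\zeta_{j'}|\le n_*^{-\nu}$ is at most $Cn_*^{2-\nu}\exp(-z^2)=Cn_*^{-\nu/2}$. So with high probability no other $\zeta_j$ is within $n_*^{-\nu}$ of $\zeta_i$.

Given $i$ and a value $\zeta_i>z$, every other $\zeta_j$ has density at most twice the standard normal density. The expected number of other members of $G_k$ with $\zeta_j>z/2$ is thus at most $2nn_*^{-3/16}$. With high probability their number is at most $nn_*^{-1/8}$, and then

$$
\tau^\kappa W_i\le n(z/2)^{-\kappa}+nn_*^{-1/8+\nu\kappa}\le Cnz^{-\kappa}.
$$

Finally, $\iota'(\xi_i-\bar\xi_k)/\tau\ge\zeta_i/2-\sum_{j\ne i}\theta_j|\zeta_j|/\sum_j\theta_j$, with sums over $G_k$. The last ratio has conditional mean at most 2. Hence the difference exceeds $z/4$ with high probability. ∎

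### B.2 Common Features of the Designs

Groups are *large*, with $\bar n$ members and $\theta_i=1$, or *small*, with $n$ members. A *mixed* group is a small group in which $\lfloor n/2\rfloor$ members have $\theta_i=1+\delta$. All other units have $\theta_i=1$. By the argument following (A.6), with high probability

$$
\|\xi_i\|\le C_0\rho\ \text{ in small groups},\qquad\|\xi_i\|\le\bar r:=C_0\rho R^{1/(\kappa+1)}\ \text{ in all groups}.
$$

We work on this event.

Dividing all $b_i$ by $D$ and $\gamma$ by $D^{\kappa+1}$ divides the minimizer by $D$. We measure lengths in units of $D=\max\{8\bar r,\rho\Psi/\omega\}$, where $\omega$ is a large constant chosen last. In these units one of two cases holds:

$$
\text{(I) }\ \bar r=1/8,\qquad\qquad\text{(II) }\ \bar r\le1/8\ \text{ and }\ \rho\Psi=\omega.
$$

Every design will have separation at least $1/m_0$ for a constant $m_0$. The theorem then follows with $c_1=1/(\omega m_0)$.

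A design consists of one or more *cells* of groups. We translate the cells so far apart that, for each unit $i$ and $s\in\{\kappa,\kappa+1\}$, the other cells contribute at most $\bar n/K$ to $\sum_j\|b_i-b_j\|^{-s}$. We suppose that the groups are identified at some $\gamma$, with fitted values $a_k$, and derive a contradiction. Put

$$
g=\gamma\bar n,\qquad v_k=a_k-\alpha_k.
$$

The *anchor* is a cell of $m_0\ge2$ large groups with slopes $j\iota/m_0$, $j=1,\dots,m_0$. If it is present, Lemma B.1 with $\Delta=2$ gives

$$
g\le2^{\kappa+2}/m_0. \tag{B.1}
$$

All other cells have separation at least 1. For their groups, (2.4) and (A.3) give

$$
\|v_k\|\le1/8+Cg\Phi_\kappa. \tag{B.2}
$$

For an outlier $i\in G_k$, with $\bar\theta$ the mean scale in $G_k$, (2.4) gives

$$
q_i=-(\xi_i-\bar\xi_k)+\gamma(1-1/\bar\theta)\bar f_k+\gamma(f_i-\bar f_k),\qquad\|q_i\|\le C\gamma n\rho^{-\kappa}. \tag{B.3}
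$$

Define

$$
P_k=-\iota'\bar f_k,\qquad V_k=\max_{i'\in G_k}\sum_{j\notin G_k}\|b_{i'}-b_j\|^{-\kappa-1}.
$$

By (A.1), $\|f_i-\bar f_k\|\le C\rho V_k$. Taking the first coordinate in (B.3), we find $c_*>0$ such that

$$
\gamma V_k\le c_*\quad\Longrightarrow\quad c\rho+\gamma(1-1/\bar\theta)P_k\le C\gamma n\rho^{-\kappa}. \tag{B.4}
$$

In a mixed group, $1-1/\bar\theta\ge\delta/(3\bar c)$.

### B.3 The First Three Designs

**Design 1 (case I).** Take the anchor and $\lfloor K^{1/2}\rfloor$ unmixed small groups, each in its own cell. One of them contains an outlier, and $\gamma V_k\le g/K\to0$. By (B.4) and (B.1), $R\rho^{\kappa+1}\le Cg\le C/m_0$. But in case I, $R\rho^{\kappa+1}=(8C_0)^{-\kappa-1}$. This is a contradiction for large $m_0$.

**Design 2 ($\kappa<p$).** Use a single cell. Let $L=\lfloor(K/2)^{1/p}\rfloor$ and put large groups on the cube $\{1,\dots,L\}^p$. Put mixed groups at $-(ML+jL^{3/4})\iota$ for $j=1,\dots,\lfloor L^{1/4}\rfloor$, where $M$ is a large constant.

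Apply Lemma B.1 to the cube, with $\Delta=2\sqrt pL$. Its hypothesis holds because the outside sum is $O(nL^{1/4-\kappa-1})=o(\bar nL^{p-\kappa-1})$. Hence $g\le CL^{\kappa+1-p}$, and (B.2) gives $\|v_k\|\le CL$ for all $k$. These constants do not depend on $M$.

Let $G_k$ be mixed and let $G_l$ be in the cube. For large $M$, it follows that $-\iota'e_{kl}\ge1/2$, and that $ML\le\|b_i-b_j\|\le2ML$ for $i\in G_k$ and $j\in G_l$. For $s\in\{\kappa,\kappa+1\}$, the other mixed groups contribute $O(nL^{1/4-3s/4})$ to $\sum_j\|b_i-b_j\|^{-s}$. This is $o(\bar nL^{p-s})$, because $(1+s)/4<p$. Therefore

$$
\gamma V_k\le CM^{-\kappa-1}+o(1),\qquad P_k\ge cM^{-\kappa}\bar nL^{p-\kappa}.
$$

Fix $M$ so that (B.4) applies to a mixed group containing an outlier. Both terms on the left of its conclusion are nonnegative, so

$$
RL^{p-\kappa-1}\rho^{\kappa+1}\le C,\qquad\delta R\Phi_\kappa\rho^\kappa\le C. \tag{B.5}
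$$

**Design 3 ($\kappa\ge p$).** Take the anchor and $\lfloor K^{1/3}\rfloor$ further cells. Each is a translate of the following arrangement: large groups on $\Lambda=\{1,\dots,L\}^p$ with $L=\lfloor K^{1/(2p)}\rfloor$, and one mixed group at $-\Phi_\kappa\iota$.

For large $m_0$, (B.1) and (B.2) bound all displacements in these cells by $\Phi_\kappa/4$. For a mixed group $k$ and a large group $l$ in its cell, it follows that $\iota'(a_l-a_k)\ge\iota'(\alpha_l-\alpha_k)/2$ and $\|a_l-a_k\|\le3d_{kl}/2$. Hence

$$
P_k\ge c\bar n\sum_{l\in\Lambda}\frac{l_1+\Phi_\kappa}{\|l+\Phi_\kappa\iota\|^{\kappa+1}}-\frac{\bar n}K\ge c\bar n\Phi_\kappa.
$$

For $\kappa>p$, one term of the sum gives the last inequality. For $\kappa=p$, each of the order $\log K$ dyadic shells with radius between $\Phi_p$ and $L$ contributes a constant.

Since $\kappa+1>p$, we also have $\gamma V_k\le Cg\le C/m_0$. For large $m_0$, (B.4) applies to a mixed group containing an outlier and gives

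$$
\delta R\Phi_\kappa\rho^\kappa\le C. \tag{B.6}
$$

### B.4 The Design for $\kappa=p-1$

Here (B.2) is too crude to control the directions $e_{kl}$. We use instead a lattice version of the difference-quotient method of elliptic regularity (Nirenberg (1955)).

**Design 4.** Let $\ell=2\lfloor K^\eta\rfloor$ for a small constant $\eta$. Let $L$ be the largest multiple of $\ell$ not exceeding $K^{1/(2p)}$. Take the anchor and one cell with a group at each site of $\Lambda=\{1,\dots,L\}^p$. The group at $k$ is large if $k_1$ is even, and small and unmixed otherwise. Take $m_0$ large enough that $g\le1$. The constants in the displays of Steps 1–3 do not depend on $\eta$ or $m_0$.

*Step 1: a pointwise bound.* For $i\in G_k$ and $j\in G_l$, (A.1) gives $|w_{ij}-\|k-l\|^{1-p}|\le C\|k-l\|^{-p}$. So (2.4) yields

$$
v_k+\gamma\sum_{l\in\Lambda\setminus\{k\}}N_l\|k-l\|^{1-p}e_{kl}=\chi_k,\qquad\|\chi_k\|\le C\log L. \tag{B.7}
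$$

Subtract the equation at $k'$ from that at $k$, and take the inner product with $e_{kk'}$. The two mutual terms contribute nonnegatively. By (A.2), so do the terms $N_l\|k-l\|^{1-p}(e_{kl}-e_{k'l})$. By (A.1), the remaining differences of weights contribute at most $Cg\|k-k'\|\log L$ in absolute value. Hence $\|a_k-a_{k'}\|\le C\|k-k'\|\log L$, and

$$
\|v_k-v_{k'}\|\le C\|k-k'\|\log L. \tag{B.8}
$$

*Step 2: an average bound.* For $h\in\mathbb Z^p$, let $\Lambda_h=\{k\in\Lambda:k+h\in\Lambda\}$. We claim that

$$
\sum_{k\in\Lambda_h}\|v_{k+h}-v_k\|\le CL^p(g\|h\|+\log L). \tag{B.9}
$$

First let $h_1$ be even, so that $N_{k+h}=N_k$. For $k\in\Lambda_h$, move the terms with $l\notin\Lambda_h$ in (B.7) to the right side. In the equation at $k+h$, do the same with the terms $l\notin\Lambda_h+h$. Subtraction gives

$$
v_{k+h}-v_k+\gamma\sum_{l\in\Lambda_h\setminus\{k\}}N_l\|k-l\|^{1-p}(e_{k+h,l+h}-e_{kl})=\chi_k^h,
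$$

where $\chi_k^h$ consists of $\chi_{k+h}-\chi_k$ and the moved terms.

The moved sites lie in at most $C\|h\|$ coordinate hyperplanes. A hyperplane at distance $s$ from a site contributes at most $Cg\log(2L/(1+s))$ to the equation at that site. The squares of these bounds sum over $\Lambda$ to at most $Cg^2L^p$. By Minkowski's inequality,

$$
\sum_{k\in\Lambda_h}\|\chi_k^h\|^2\le CL^p(g\|h\|+\log L)^2.
$$

Take the inner product of the subtracted equation with $N_k(v_{k+h}-v_k)$ and sum over $\Lambda_h$. Each pair $\{k,l\}$ contributes a positive multiple of

$$
(e_{k+h,l+h}-e_{kl})'\{(a_{k+h}-a_{l+h})-(a_k-a_l)\},
$$

which is nonnegative by (A.2). Thus $\sum N_k\|v_{k+h}-v_k\|^2\le\bar n\sum\|\chi_k^h\|^2$. By Cauchy–Schwarz, (B.9) holds with the sum restricted to large groups.

For general $k$ and $h$, replace each of $k$ and $k+h$ that carries a small group by its neighbor in direction $\iota$. This neighbor lies in $\Lambda$ because $L$ is even. By (B.8), the replacement changes each term by at most $C\log L$. The new shift is $h$ or $h\pm\iota$ and has even first coordinate, and each new pair arises at most twice. This proves (B.9).

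*Step 3: an outlier at a regular site.* Put

$$
E_k=\sum_{l\in\Lambda\setminus\{k\}}\|k-l\|^{-p}\min\Big\{1,\frac{\|v_k-v_l\|}{\|k-l\|}\Big\}.
$$

By (B.9), the average of $E_k$ over $\Lambda$ is at most

$$
C\sum_{0<\|h\|\le\sqrt pL}\|h\|^{-p}\min\Big\{1,\ g+\frac{\log L}{\|h\|}\Big\}\le C(g\log L+\log\log L).
$$

Partition $\Lambda$ into blocks of side $\ell$. By Lemma B.2 and Markov's inequality, with high probability at least half of the blocks contain an outlier. One such block has a site $k'$ at which $E_{k'}$ is at most twice the average. Let $i\in G_k$ be an outlier in that block.

Split the sum $E_k$ at $\|k-l\|=\ell^2$. In the far part use $\|v_k-v_{k'}\|\le C\ell\log L$, which follows from (B.8), and $\|k'-l\|\le2\|k-l\|$. This gives

$$
E_k\le C\log\ell+2^{p+1}E_{k'}+C\ell^{-1}\log L\le\{C\eta+Cg+o(1)\}\log L. \tag{B.10}
$$

*Step 4: the pull on the outlier.* Let

$$
B=\sum_{l\in\Lambda\setminus\{k\}}N_l\|k-l\|^{-p}\,e_{kl}\,e(k-l)'.
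$$

For any unit vector $x$, (A.2) gives

$$
x'Bx\ge\sum_{l\ne k}N_l\|k-l\|^{-p}\big(x'e(k-l)\big)^2-2\bar nE_k.
$$

The set $\Lambda$ contains a cube with $L/2$ sites per side and a vertex at $k$. In each of its dyadic shells beyond a fixed radius, a fixed fraction of the sites carry large groups and have $|x'e(k-l)|\ge c$. So the sum above is at least $c\bar n\log L$. By (B.1) and (B.10), we can fix $\eta$ small and $m_0$ large so that $x'Bx\ge c\bar n\log L$ for all unit vectors $x$.

Within distance $1/4$ of $k-l$, the gradient of $\|\cdot\|^{-\kappa}$ equals $-\kappa\|k-l\|^{-p}e(k-l)+O(\|k-l\|^{-p-1})$. The remainders are summable over $l$, and the errors in $G_k$ are $O(\rho)$. The anchor contributes $O(\bar n\rho/K)$. Therefore

$$
f_i-\bar f_k=-\kappa B(\xi_i-\bar\xi_k)+O(\bar n\rho).
$$

Now (B.3) gives $q_i=-(I_p+\gamma\kappa B)(\xi_i-\bar\xi_k)+O(g\rho)$. For large $K$ it follows that $cg\rho\log L\le\|q_i\|\le C\gamma n\rho^{-\kappa}$. Since $\log L\asymp\Phi_{\kappa+1}$,

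$$
R\Phi_{\kappa+1}\rho^{\kappa+1}\le C. \tag{B.11}
$$

### B.5 Completion of the Proof

Design 1 settles case I. In case II, either $\delta R\Phi_\kappa\rho^\kappa=\omega^\kappa$ or $R\Phi_{\kappa+1}\rho^{\kappa+1}=\omega^{\kappa+1}$. None of the constants above depends on $\omega$, so we may now take $\omega$ large.

The first equality contradicts (B.5) if $\kappa<p$, and (B.6) if $\kappa\ge p$.

The second contradicts (B.5) if $\kappa<p-1$, because then $\Phi_{\kappa+1}\asymp L^{p-\kappa-1}$ in Design 2. It contradicts (B.11) if $\kappa=p-1$. It cannot occur if $\kappa>p-1$, because then $\Phi_{\kappa+1}$ is bounded and $\bar r\le1/8$.

In every case the chosen design has at most $K$ groups, and with high probability no $\gamma$ identifies them. ∎

## Appendix C: Proof of Theorem 4.1

For part (ii), condition on the $\theta_i$ and apply Theorem 3.2 with $R=1$, $\bar c=1+\delta$ and $J\asymp K^{-1/p}$. Here $\Psi\le CK^{1/\kappa-1/p}$ for $\kappa<p$, and $\Psi\le C$ for $\kappa>p$.

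For part (i), we may assume that $K$ is large. Put $z=\sqrt{\log n}$, so that $\tau z\asymp\rho$. By the argument following (A.6), $\max_i\|\xi_i\|\le C_0\rho$ except with probability $2p/N$.

*Step 1: many weakly held units.* Fix a group $G_k$ and a sign, and let

$$
\mathcal I=\{i\in G_k:\ \|\xi_i\mp\tau z\iota\|\le\tau\}.
$$

Each member of $G_k$ belongs to $\mathcal I$ independently with probability $\pi\ge cn^{-1/2}$.

Condition on $\xi_i$ for some $i\in\mathcal I$. Members of $G_k$ farther than $\tau z/20$ from $b_i$ contribute at most $Cn\rho^{-\kappa}$ to $W_i$. Within that distance, the density of $\xi_j/\tau$ is at most $C\exp\{-(0.9z)^2/2\}=Cn^{-0.405}$. Because $\kappa<p$, the expected contribution of the nearer members is at most $Cn^{1-0.405}z^p(\tau z)^{-\kappa}$. Hence $W_i\le Cn\rho^{-\kappa}$ except with conditional probability $Cn^{-2/5}$.

Delete from $\mathcal I$ the units that violate this bound. By Chebyshev's inequality for the original size and Markov's inequality for the number deleted,

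$$
|\mathcal I|\ge n\pi/4\ge cn^{1/2}
$$

except with probability $Cn^{-2/5}$.

*Step 2: the pull cannot imitate the scales.* Let $\mathcal V\subset\mathbb R^{\mathcal I}$ be spanned by the constant vector and the $K-1$ vectors $(\sum_{j\in G_l}w_{ij})_{i\in\mathcal I}$, $l\ne k$. Both $\mathcal I$ and $\mathcal V$ depend only on the $b_j$, so they are independent of the scales.

The vector $\theta_{\mathcal I}=(\theta_i)_{i\in\mathcal I}$ is a constant plus $\delta/2$ times a vector of independent signs. Apply Hoeffding's inequality to each element of an orthonormal basis of $\mathcal V$. Except with probability $2Kn^{-2}$,

$$
\operatorname{dist}(\theta_{\mathcal I},\mathcal V)^2\ge\frac{\delta^2}4\big(|\mathcal I|-4K\log n\big)\ge\frac{\delta^2|\mathcal I|}8, \tag{C.1}
$$

where the last step uses $K\le n^{1/3}$. All these events hold for all groups and both signs, except with probability $CKn^{-2/5}\le CK^{-1/5}$.

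*Step 3: identification requires a small pull.* Suppose that the groups are identified at some $\gamma>0$, and let $v_k=a_k-\alpha_k$. Choose the sign so that $y=v_k\mp\tau z\iota$ satisfies $\|y\|^2\ge\|v_k\|^2+\tau^2z^2$. For $i$ in the corresponding set $\mathcal I$, we have $\|a_k-b_i-y\|\le\tau$. So (2.4) gives

$$
\big|\theta_i\|y\|+\gamma e(y)'f_i\big|\le C\tau+C\gamma n\rho^{-\kappa}.
$$

Whatever the fitted values are, the vector $(e(y)'f_i)_{i\in\mathcal I}$ belongs to $\mathcal V$. By (C.1), $\delta\|y\|\le C\tau+C\gamma n\rho^{-\kappa}$. Since $\|y\|\ge\tau z$ and $z$ is large, the term $C\tau$ can be absorbed into the left side.

The first relation in (2.4) gives $\gamma\|\bar f_k\|\le(1+\delta)(\|v_k\|+C_0\rho)\le C\|y\|$. Hence

$$
\|\bar f_k\|\le Cn\rho^{-\kappa}\qquad\text{for every }k. \tag{C.2}
$$

*Step 4: some group feels a large pull.* This step is a weighted counterpart of the geometric lemma of Chi and Steinerberger (2019). Since the slopes lie in the unit ball, all weights are at least $\underline w=(2+2C_0\rho)^{-\kappa}$. With $\bar a=K^{-1}\sum_ka_k$,

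$$
\sum_k\bar f_k'(a_k-\bar a)=\frac1n\sum_{k<l}\ \sum_{i\in G_k,\,j\in G_l}w_{ij}\|a_k-a_l\|\ge\frac{nK\underline w}2\sum_k\|a_k-\bar a\|.
$$

The last sum is positive, so some $k$ has $\|\bar f_k\|\ge nK\underline w/2$. Together with (C.2), this gives $K\le C\max\{1,\rho^{-\kappa}\}$. Since $K$ is large, this contradicts the hypothesis of part (i) once its constant is large enough. ∎
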